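# Cutoff for the Transposition Sampler of Matching Models at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs distributions over matchings are used in ranking, in conditional independence testing and in conditional likelihood inference. They are usually sampled by proposing a random transposition and applying an acceptance rule. We prove that this sampler has a total variation cutoff for every continuous score function on compact feature spaces, with no high-temperature assumption. The cutoff occurs at time $\log n/\min\{\nu_*,2\lambda\}$. Here $\nu_*$ and $\lambda$ are the minimal collision frequency and the spectral gap of an explicit operator built from the entropic optimal transport plan. The proof shows that the evolving density is locally almost linear in the permutation matrix, and that its coefficients follow this operator.

## 1 Introduction

Let two families of $n$ items carry features $x_1,\dots,x_n\in\mathcal X$ and $y_1,\dots,y_n\in\mathcal Y$. Given a score $w$, we want to sample a permutation from the *matching model*
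$$\pi(\sigma)\propto\exp\Big(\sum_{i=1}^n w(x_i,y_{\sigma_i})\Big).\tag{1}$$
With $x_i=y_i=i/n$ and $w=-\beta|x-y|$ or $w=-\beta(x-y)^2$, these are the footrule and Spearman Mallows models in the scaling of Mukherjee (2016). The same form appears in the conditional permutation test (Berrett et al., 2020) and in the bivariate conditional likelihood of Sei and Yano (2024).

The standard sampler picks two items and proposes to exchange their partners. It accepts with probability $\chi(\pi(\sigma')/\pi(\sigma))$, where $\chi:(0,\infty)\to(0,1]$ is continuous and $\chi(r)=r\chi(1/r)$. This covers the Metropolis rule $\min\{1,r\}$ and the heat-bath rule $r/(1+r)$. We work in continuous time. Each pair is proposed at rate $1/n$, so time $t$ corresponds to about $nt/2$ proposals.

For $w=0$, the Metropolis chain mixes abruptly after $\frac12n\log n$ proposals (Diaconis and Shahshahani, 1981). A general score destroys the symmetry behind that result. We ask whether the abrupt transition survives, and where it occurs. Our contributions are the following.

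1. We prove cutoff for every continuous $w$ and identify its location (Theorem 4.1).
2. We show that a discrete Fisher information decays along the sampler at the sharp exponential rate (Proposition 4.2). No curvature, monotonicity or exact diagonalization is needed.
3. We show that two different obstructions can set the mixing time, and give an example in which the dominant one changes with the temperature.

**Notation.** An *edge* $z=(i,j)$ joins row $i$ to column $j$. Functions on $\mathcal X\times\mathcal Y$ are evaluated on it at $(x_i,y_j)$. We view $\sigma$ as a set of $n$ edges, and $\rho(\sigma)$ is the uniform measure on this set. For $z=(i,j)$ and $z'=(k,l)$, put
$$\Delta H(z,z')=H(i,l)+H(k,j)-H(i,j)-H(k,l),$$
and likewise on $\mathcal X\times\mathcal Y$. The kernel of $\Delta$ consists of the *additive* functions $u\oplus v$, and $\|H\|_*$ is the sup-norm distance to them.

For a pair of rows $e$, $\sigma^e$ is $\sigma$ with their columns exchanged. We write $f^e(\sigma)=f(\sigma^e)$ and $\nabla_ef=f^e-f$. The symbol $\operatorname{avg}$ denotes a uniform average, and $0/0=0$. Constants in $C,c,\lesssim,\asymp$ depend only on the model, unless a subscript indicates more.

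## 2 Related Work on Sampling Permutations

Sharp results for transposition chains have relied on algebraic structure. Besides the uniform case, they cover conjugacy-invariant walks (Berestycki and Şengül, 2019) and the Metropolis chain for the Cayley distance (Diaconis and Hanlon, 1992; Jiang, 2015). The analysis of other distances is raised as a problem by Diaconis (2009).

For the footrule and Spearman models, Zhong (2021) bounds the mixing time of a different, hit-and-run algorithm. Bou-Rabee and Wang (2026) propose another sampler and survey the known bounds. Caputo (2008) studies spectral gaps of inhomogeneous binary collision processes. Dyer, Jerrum and Müller (2017) prove polynomial mixing of the transposition chain for a class of zero-one weights. We know of no cutoff theorem for the transposition sampler of (1) with a general score.

Several of our tools adapt known ideas.

- The recursion in Proposition 4.1 follows the martingale method of Lee and Yau (1998) and Gao and Quastel (2003).
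- Commuting a gradient with a semigroup goes back to Bakry and Émery (1985). Salez (2024) derives cutoff from this under nonnegative curvature.
- Splitting a collision operator into loss and gain terms is classical in kinetic theory.
- Our second lower bound is a nonlinear version of the method of Wilson (2004).
- We use the Hilbert-metric contraction of Sinkhorn scaling (Franklin and Lorenz, 1989). As in Shen et al. (2020), it also controls the linearized scaling equations.

## 3 Preliminaries

**Assumption 3.1.** The spaces $\mathcal X,\mathcal Y$ are compact metric spaces and $w$ is continuous. The features may depend on $n$. Their empirical measures converge weakly to atomless measures $\alpha_X,\alpha_Y$ of full support.

Atomlessness costs nothing. One can attach to each item an equidistributed label in $[0,1]$ that $w$ ignores.

**The sampler.** Put $\omega(z,z')=\chi(e^{\Delta w(z,z')})\in[c,1]$, and let $\omega_e(\sigma)$ be its value on the two edges of $\sigma$ in the rows $e$. The generator
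$$\mathcal Lf=\frac1n\sum_e\omega_e\nabla_ef$$
is reversible for $\pi$. Write $P_t=e^{t\mathcal L}$ and $d_n(t)=\max_\sigma\|P_t(\sigma,\cdot)-\pi\|_{\rm TV}$.

**The Sinkhorn plan.** There is a unique coupling of $\alpha_X,\alpha_Y$ of the form $\gamma=e^{w+u\oplus v}\alpha_X\otimes\alpha_Y$ with $u,v$ continuous. It is the entropic optimal transport plan for the cost $-w$. Its discrete counterpart $p$ is the scaling of the matrix $e^{w}$ to a probability measure on $[n]^2$ with uniform marginals.

**The collision operator.** For a probability measure $\rho$ on edges, or on $\mathcal X\times\mathcal Y$, define
$$\mathcal B_\rho H(z)=\int\omega(z,z')\,\Delta H(z,z')\,\rho(dz').$$
The measure $\omega\,\gamma\otimes\gamma$ is invariant under exchanging partners, so $\mathcal B_\gamma$ is self-adjoint on $L^2(\gamma)$. Similarly, $\mathcal B_p$ is self-adjoint on $L^2(p)$. Define
$$\nu(z)=\int\omega(z,z')\gamma(dz'),\qquad \nu_*=\min\nu,\qquad \lambda=\inf_H\frac{\frac14\iint\omega\,(\Delta H)^2\,d\gamma\,d\gamma}{\int H^2d\gamma}.$$
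The infimum is over nonzero $H\in L^2(\gamma)$ orthogonal to the additive functions, and its numerator equals $-\langle H,\mathcal B_\gamma H\rangle_\gamma$. Lemma A.1 shows that $0<\lambda\le\nu_*\le1$.

## 4 Methodology

**Theorem 4.1 (Cutoff).** Under Assumption 3.1, let $\kappa=\min\{\nu_*,2\lambda\}$. For every $\varepsilon\in(0,1)$,
$$d_n\Big((1-\varepsilon)\frac{\log n}{\kappa}\Big)\to1,\qquad d_n\Big((1+\varepsilon)\frac{\log n}{\kappa}\Big)\to0.$$

For the upper bound we track the Fisher information of a function $f\ge0$,
$$I(f)=\operatorname{avg}_e\mathbb E_\pi(\nabla_e\sqrt f)^2.$$
We need crude functional inequalities at the beginning and end of the evolution, and a sharp estimate in between.

**Proposition 4.1 (Entropy inequalities).** Let $\mu=f\pi$ be a probability measure. The following hold with constants depending only on $\|w\|_\infty$.

(a) $\mathrm{KL}(\mu|\pi)\le Cn\operatorname{avg}_e\mathbb E_\pi[\nabla_ef\,\nabla_e\log f]$.

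(b) Let $\mu_r,\pi_r$ be the laws of $r\le n/2$ edges drawn without replacement from $\sigma$. For large $n$,
$$\mathrm{KL}(\mu_r|\pi_r)\le Cr\,(I(f)\log n+1/n).$$

Part (a) is a modified log-Sobolev inequality. It has three standard consequences (Bobkov and Tetali, 2006). Relative entropy decays like $e^{-ct}$, the Poincaré inequality $\operatorname{Var}_\pi\sqrt f\le CnI(f)$ holds, and
$$\pi\big(|\langle\rho,H\rangle-\mathbb E_\pi\langle\rho,H\rangle|>s\|H\|_\infty\big)\le2e^{-cns^2}.\tag2$$
Lemmas A.1 and A.2 give $\mathbb E_\pi\rho\to\gamma$. Hence, for any weak neighborhood $\mathcal G$ of $\gamma$, the stationary chain satisfies
$$\mathbb P\big(\rho(\sigma_s)\notin\mathcal G\text{ for some }s\le t\big)\le C_{\mathcal G}(1+nt)e^{-c_{\mathcal G}n}.\tag3$$

**Proposition 4.2 (Sharp decay).** Fix $\eta\in(0,\kappa)$ and $0\le b_n=o(n)$. For all large $n$, all $0\le f\le e^{b_n}$ and all $t\ge0$,
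$$I(P_tf)\le C_\eta\big(e^{-(\kappa-\eta)t}I(f)+n^{-2}\big).$$

*Proof of the upper bound in Theorem 4.1.* The initial relative entropy is $O(n\log n)$. At time $t_0=C\log\log n$ it is therefore at most $n/\log^2n$. Truncate the density at that time at the level $e^{n/\log n}$, and call the result $f$. By Markov's inequality, this removes mass $o(1)$, uniformly in the starting point.

We have $I(f)\le C$. Put $t=(1+\varepsilon)\kappa^{-1}\log n-t_0$. For small $\eta$, Proposition 4.2 gives $nI(P_tf)\to0$, so $\operatorname{Var}_\pi\sqrt{P_tf}\to0$. Since $\mathbb E_\pi P_tf\to1$, it follows that $\mathbb E_\pi|P_tf-1|\to0$. ∎

**Remark 4.1.** The score is arbitrary but fixed as $n$ grows. We do not treat scores that grow with $n$, and we do not determine the width of the cutoff window.

## 5 Local Linear Model

This section describes the ingredients of Proposition 4.2. The proofs are in Appendix B.

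For a set $B$ of rows, the *$B$-coset* of $\sigma$ consists of the permutations that agree with $\sigma$ outside $B$. A function is *linear* if it has the form $\sum_{z\in\sigma}H(z)$. On the $B$-coset, let $M_Bf$ be the maximum of $f$, $O_Bf$ its oscillation, and $d_Bf\le O_Bf$ its sup-norm distance to the linear functions. Define
$$X_if=\operatorname{avg}_{B\ni i,\,|B|=4}O_Bf,\qquad J(f)=\operatorname{avg}_{|B|=7}\mathbb E_\pi\frac{(d_Bf)^2}{M_Bf}.$$

**Proposition 5.1 (Smoothing).** For $s\le T$ we have $I(P_sf)\le C_TI(f)$. Moreover, there are $\delta,C>0$ such that, for $g=P_\delta f$ and every $\ell_0\ge1$,
$$\operatorname{avg}_i\mathbb E_\pi\big[X_ig\,\mathbf 1\{X_ig>C\ell_0^3g\}\big]\le C2^{-\ell_0}I(f).$$

**Proposition 5.2 (Local linearity).** Fix $T,\eta>0$ and $0\le b_n=o(n)$. For large $n$ and $0\le f\le e^{b_n}$,
$$\int_0^TJ(P_sf)\,ds\le\eta I(f)+C_{T,\eta}n^{-3}.$$

We next read off the coefficients of the linear approximation. Let $i\ne i'$ and $j\neq j'$. Obtain $\tau$ from $\sigma$ by exchanging row $i$ with the holder of column $j$, and then row $i'$ with the holder of column $j'$. Set
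$$D^{i'j'}_{ij}f(\sigma)=f(\tau)-f(\tau^{\{i,i'\}}),\qquad \mathcal Df(i,j)=\operatorname{avg}_{i',j'}D^{i'j'}_{ij}f,$$
with $D^{i'j'}_{ij}=0$ if $i=i'$ or $j=j'$. If $f$ is linear with coefficients $H$, then $D^{i'j'}_{ij}f=-\Delta H((i,j),(i',j'))$. In that case $\mathcal Df=\Pi H$, where $\Pi$ centers the rows and columns of a matrix.

We measure coefficients with a loss that is quadratic for small values and linear for large ones:
$$\psi(x|u)=\frac{x^2}{u+|x|},\qquad N(g|f)=\mathbb E_\pi\psi(g|f).$$
For a matrix-valued function $h$ of $\sigma$, put
$$\mathcal N(h|f)=\operatorname{avg}_{i,j}N(h(i,j)|f),\qquad \mathcal N^+(h|f)=\mathcal N(h|f)+\operatorname{avg}_iN(h(i,\sigma_i)|f).$$

**Proposition 5.3 (Evolution of the coefficients).** For $f\ge0$:

(a) $\mathcal N^+(\mathcal Df|f)\lesssim I(f)\lesssim\mathcal N(\Pi\mathcal Df|f)+J(f)$.

(b) $\mathcal D\mathcal Lf=\mathcal L\mathcal Df+\Pi\mathcal B_{\rho(\sigma)}\mathcal Df+E$, where $\mathcal N^+(E|f)\lesssim\sqrt{I(f)J(f)}+I(f)/n$.

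It remains to solve the matrix equation in (b). Write $|Z|_{i\bullet}$, $|Z|_{\bullet j}$ and $|Z|_{\bullet\bullet}$ for the row, column and total averages of $|Z|$.

**Proposition 5.4 (Linear decay).** Let $T\ge1$, and let $(\rho_s)_{s\le T}$ be a piecewise constant path of probability measures on $[n]^2$ with uniform marginals. Let $\dot Z_s=\mathcal B_{\rho_s}Z_s$ with $Z_0=Z$, and put
$$\Omega(i,j)=|Z|_{i\bullet}+|Z|_{\bullet j}+|Z|_{\bullet\bullet}+\int_0^T\langle\rho_s,|Z|\rangle ds.$$
Then $|Z_t|\le|Z|+C_T\Omega$ entrywise for $t\le T$. Moreover, there is a weak neighborhood $\mathcal G_T$ of $\gamma$, independent of $n$, with the following property. If all $\rho_s$ lie in $\mathcal G_T$, then after subtracting an additive matrix from $Z_t$,
$$|Z_t|\le2e^{-\nu_*t}|Z|+CT^5e^{-\lambda t}\Omega.\tag4$$

*Proof sketch for Proposition 4.2.* The first term of (4) can lie in the linear range of $\psi$, so it costs $e^{-\nu_*t}$. By Proposition 5.1, the averages in $\Omega$ are essentially in the quadratic range, so the second term costs $e^{-2\lambda t}$. Proposition 5.2 makes $E$ negligible. Appendix B.5 gives the full proof.

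## 6 Matching Lower Bounds

Each term of (4) corresponds to an obstruction. In the first, some initial edges have never been broken.

**Proposition 6.1.** For $\varepsilon\in(0,1)$, $d_n((1-\varepsilon)\nu_*^{-1}\log n)\to1$.

In the second, a linear statistic has not yet relaxed to the scale of its equilibrium fluctuations.

**Proposition 6.2.** If $2\lambda\le\nu_*$, then $d_n((1-\varepsilon)(2\lambda)^{-1}\log n)\to1$ for $\varepsilon\in(0,1)$.

Both are proved in Appendix C. Together they complete the proof of Theorem 4.1.

## 7 Example

Give each side two equally frequent types. Let $w=\beta\mathbf 1\{\text{the types agree}\}$ with $\beta\ge0$, and use the Metropolis rule. A direct computation gives $\nu_*=(1+e^{-\beta})/2$.

Attach labels as in Section 3, and split $L^2(\gamma)$ according to whether a function is constant or centered in each label. Modulo additive functions, the bottom of the spectrum of $-\mathcal B_\gamma$ is $e^{-\beta}$ on functions of the types alone. It is $(1+e^{-\beta})/2$ on each of the other three subspaces. The cutoff time is therefore
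$$\max\Big\{\frac2{1+e^{-\beta}},\ \frac{e^\beta}2\Big\}\log n.$$
At $\beta=0$ this recovers $\frac12n\log n$ proposals. The dominant obstruction changes at $\beta=\log3$.

## A Appendix on the Equilibrium Measure

### A.1 Sinkhorn scaling and the collision operator

The generator of a tagged row is
$$A_x^\rho\varphi(y)=\int\omega((x,y),(x',y'))\,[\varphi(y')-\varphi(y)]\,\rho(dx',dy').$$
The operator $A_x=A_x^\gamma$ is reversible for the conditional law $\gamma_x$. All statements about rows have symmetric versions for columns.

**Lemma A.1.**

(i) Suppose that $\log(q/p)$ is within $\epsilon$ of an additive matrix, and that the marginals of $q$ are uniform up to factors $e^{\pm\epsilon}$. Then $\|\log(q/p)\|_\infty\le C\epsilon$. In particular, $n^2p$ converges uniformly to the density of $\gamma$.

(ii) The $L^2(\gamma)$ projection of $H$ onto the additive functions has norm at most $C(\|\mathbb E_\gamma[H|x]\|+\|\mathbb E_\gamma[H|y]\|)$, both in $L^2$ and in $L^\infty$. It preserves continuity. The same bounds hold for $p$.

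(iii) $0<\lambda\le\operatorname{gap}(A_x)\le\nu(x,y)$ for all $x,y$.

(iv) For continuous $\varphi$ and $H$,
$$\operatorname{osc}(e^{tA_x}\varphi)\le C(1+t)e^{-\lambda t}\|\varphi\|_\infty,\qquad\|e^{t\mathcal B_\gamma}H\|_*\le C(1+t)^2e^{-\lambda t}\|H\|_\infty.$$

*Proof.* (i) Write $\log(q/p)=u\oplus v+O(\epsilon)$. The row sums give $u_i=-\log\sum_jnp_{ij}e^{v_j}+O(\epsilon)$. Since $p\asymp n^{-2}$, Birkhoff's contraction theorem yields $\operatorname{osc}u\le(1-c)\operatorname{osc}v+C\epsilon$. The symmetric bound also holds, so both oscillations are $O(\epsilon)$. The total mass fixes the remaining constant. For the last assertion, take $n^2q$ to be the density of $\gamma$ evaluated at the features.

(ii) The projection $u\oplus v$ solves $u+\mathbb E[v|x]=\mathbb E[H|x]$ and $v+\mathbb E[u|y]=\mathbb E[H|y]$. The density of $\gamma$ is continuous and bounded below. Hence both conditional expectations are strict contractions modulo constants, in either norm, and they produce continuous functions.

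(iii) Let $H$ be orthogonal to the additive functions. Its $L^2(\gamma)$ norm is at most that of its double centering under $\alpha_X\otimes\alpha_Y$, which is $\lesssim\|\Delta H\|_2$. Thus $\lambda>0$.

Next take a continuous $\varphi$ centered under $\gamma_x$. Take unit vectors $u_k\in L^2(\alpha_X)$ supported in shrinking balls around $x$. Atomlessness gives $\|u_k\|_1\to0$. By (ii), the additive projection of $H_k(x',y)=u_k(x')\varphi(y)$ tends to zero. Also $\mathcal B_\gamma H_k=u_k(x')A_{x'}\varphi(y)+O(\|u_k\|_1)$. The Rayleigh quotient of $H_k$ therefore tends to that of $\varphi$ for $A_x$, which proves $\lambda\le\operatorname{gap}(A_x)$. Concentrating $\varphi$ near $y$ proves the last inequality.

(iv) For centered $\varphi$, the function $\varphi_t=e^{tA_x}\varphi$ satisfies $\partial_t\varphi_t=-\nu\varphi_t+O(\|\varphi_t\|_2)$ pointwise. Since $\|\varphi_t\|_2\le e^{-\lambda t}\|\varphi\|_2$, the first bound follows.

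For the second, use (ii) to assume that $H$ is orthogonal to the additive functions, with $\|H\|_\infty\le1$. Then $H_t=e^{t\mathcal B_\gamma}H$ has $\|H_t\|_2\le e^{-\lambda t}$. Each $H_t(x,\cdot)$ is centered and evolves under $A_x$, with a forcing term of $L^2$ norm $O(\|H_t\|_2)$. Its $L^2$ norm is thus $O((1+t)e^{-\lambda t})$, and the same holds for columns. Consequently $\partial_tH_t=-\nu H_t+O((1+t)e^{-\lambda t})$ pointwise. Integrating gives the claim. ∎

### A.2 Conditioning on edges

Conditioning (1) on some edges gives a smaller model with the same bound on $w$. In A.2 and A.3 we therefore consider any such model, of size $m$. Write $\pi(z)$ and $\pi(z,z')$ for inclusion probabilities. Two edges are *compatible* if they share neither a row nor a column.

**Lemma A.2.** We have $\pi(z)\asymp1/m$ and $\pi(z)=mp(z)(1+O(1/m))$. For compatible edges, $\pi(z,z')=\pi(z)\pi(z')(1+O(1/m))$.

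*Proof.* One exchange maps $\{\sigma_i=j\}$ bijectively onto $\{\sigma_i=l\}$. Summing over $l$ gives
$$\frac1{\pi(z)}=\mathbb E_\pi\Big[\sum_{z''\in\sigma}e^{\Delta w(z,z'')}\,\Big|\,z\in\sigma\Big]\asymp m.\tag5$$

Take two models with the same rows whose column sets differ in one element. Reveal in each model the row matched to its extra column. By (5), these rows can be coupled to agree with probability at least $c$, and then the remaining models coincide. Otherwise the remaining models differ in one row, and we repeat with rows and columns interchanged. The resulting matchings differ in $O(1)$ edges in expectation.

It follows that conditioning on one more edge $z'$ changes the right side of (5) by $O(1)$. Comparing with (5) for the conditioned model proves the two-edge estimate.

Finally, exchanging partners multiplies $\pi(z,z')$ by $e^{\Delta w(z,z')}$. Thus $\Delta\log(\pi(\cdot)/p)=O(1/m)$, and Lemma A.1(i) applies. ∎

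### A.3 Proof of Proposition 4.1

Let $g=d\mu_1/d\pi_1$ and $g_2=d\mu_2/d\pi_2$. Put
$$a=\mathrm{KL}(\mu_1|\pi_1),\qquad a'=\mathrm{KL}(\mu_2|\pi_2)-a,\qquad \mathsf d=\operatorname{avg}_e\mathbb E_\pi[\nabla_ef\,\nabla_e\log f]\ge I(f).$$

**Step 1: approximate independence.** By Lemma A.2, $\pi_2=(1+O(1/m))\pi_1\otimes\pi_1$ on compatible pairs. The matrix $\mu_1-\pi_1$ has zero row and column sums. Inclusion–exclusion therefore gives
$$\mathbb E_{\pi_2}[g\otimes g]-1=\sum_z(\mu_1-\pi_1)(z)^2+O(1/m)\|\mu_1-\pi_1\|_1^2\le Ca/m.$$
Here we used Pinsker's inequality and the entrywise bounds $\mu_1,\pi_1\le1/m$. Since $(\sqrt s-\sqrt t)^2\le s\log(s/t)-s+t$,
$$\eta:=I(f)+\mathbb E_{\pi_2}\big(\sqrt{g_2}-\sqrt{g\otimes g}\big)^2\le I(f)+a'-a+Ca/m.\tag6$$

**Step 2: approximate rank one.** Exchanging the partners of two given edges does not change the conditional law of the other edges under $\pi$. By Minkowski's inequality, it changes $\sqrt{g_2}$ by at most $\sqrt{I(f)}$ in $L^2(\pi_2)$. Hence $G=\sqrt g$ satisfies
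$$\operatorname{avg}(G_{ij}G_{kl}-G_{il}G_{kj})^2\lesssim\eta.$$
The sum of these squared minors is $2\sum_{r\ne s}\varsigma_r^2\varsigma_s^2$, where $\varsigma_r$ are the singular values of $G$. Since $\operatorname{avg}G^2\asymp1$, the top singular pair gives $u,v\ge0$ with $\operatorname{avg}(G_{ij}-u_iv_j)^2\lesssim\eta$.

**Step 3: using the marginals.** We claim that
$$\mathbb E_{\pi_1}(G-1)^2\lesssim\eta.\tag7$$
We may assume that $\eta$ is small and that $\operatorname{avg}u^2\asymp\operatorname{avg}v^2\asymp1$. Each row of $G$ has norm one in $L^2(m\pi_1(i,\cdot))$. Replace $u_i$ by the reciprocal of the norm of $v$ in this space, and then do the same for $v$ using columns. By the triangle inequality the approximation error remains $O(\eta)$, and now $u_i,v_j\asymp1$.

The matrix $A=2\log(u_iv_j)$ is bounded and additive, so $\mathbb E_{\pi_1}(g-1)A=0$. With norms in $L^2(\pi_1)$,
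$$\|uv-1\|^2\lesssim\mathbb E_{\pi_1}(e^A-1)A=\mathbb E_{\pi_1}(e^A-g)A\lesssim\sqrt\eta\,\|uv-1\|+\eta.$$
This proves (7).

**Step 4: large values of $g$.** Let $\hat g(z)$ be the $\pi_2$-conditional mean, given $z$, of $g_2$ evaluated after the exchange. Then
$$\hat g(i,j)\lesssim\sum_{k\ne i,\,l\ne j}\mu(\sigma_i=l,\sigma_k=j)\le1.$$
By joint convexity, $\mathsf d\ge\mathbb E_{\pi_1}(g-\hat g)\log(g/\hat g)$. This controls $g\log g$ wherever $g$ exceeds a large constant. Elsewhere $g\log g-g+1\lesssim(G-1)^2$. Combining with (6) and (7), for $m$ above a constant $m_0$ we obtain $a\le C(\mathsf d+a'-a)$. Equivalently,
$$a\le(1-c)(a'+\mathsf d).$$

**Step 5: recursion.** Reveal the $n$ edges in uniformly random order. Let $a_m$ be the $\mu$-mean of $a$ in the conditioned model when $m$ edges remain. The mean of $a'$ is $a_{m-1}$, and $\mathrm{KL}(\mu|\pi)=\sum_ma_m$. By homogeneity, the means of $\mathsf d$ and $I$ equal their unconditioned values.

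Thus $a_m\le(1-c)(a_{m-1}+\mathsf d)$ for $m>m_0$. For $m\le m_0$ the state space has bounded size, so $a_m\le C\mathsf d$. Hence $a_m\le C\mathsf d$ for all $m$, which proves (a).

For (b), use $g\le Cm$ in place of Step 4. It gives $a\le C\eta\log n$, so $a_m\le(1-c/\log n)(a_{m-1}+I(f))$ for $m\ge n/4$. Since $a_m\le\log(Cn)$ always holds, we get $a_m\le C(I(f)\log n+1/n)$ for $m\ge n/2$. Summing the first $r$ increments proves (b). ∎

## B Appendix on the Local Linear Model

The function $\psi$ is jointly convex and increasing in $|x|$, and $\psi(ax|u)\le\max\{|a|,a^2\}\psi(x|u)$. In particular, $N(P_sg|P_sf)\le N(g|f)$. We also have $I(f)\asymp\operatorname{avg}_eN(\nabla_ef|f)$.

For $u,v\ge0$ and $0<\eta\le1$,
$$\psi(x|u)\le\frac2\eta\psi(x|v)+6\eta\frac{(u-v)^2}{u+v}.\tag8$$
This is clear if $u\ge v/2$. Otherwise $(u-v)^2/(u+v)\ge v/6$, and we use $\psi(x|u)\le|x|$, distinguishing whether $|x|\le\eta v$.

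On a coset of bounded size, $\pi$ is comparable to the uniform measure. Hence $\operatorname{avg}_B\mathbb E_\pi[(O_Bf)^2/M_Bf]\lesssim I(f)$ for each fixed size of $B$. Furthermore,
$$|x|\lesssim O_Bf\quad\Longrightarrow\quad\psi(x|f)\lesssim|x|\,O_Bf/M_Bf,\tag9$$
because either $f\ge M_Bf/2$ or $O_Bf\ge M_Bf/2$. For uniformly random $B$, with $|B|=7$ in the second case, we deduce:

**(R)** An average of terms bounded by $CO_Bf$ has $N(\cdot|f)\lesssim I(f)$. An average of terms bounded by $Cd_Bf$ has $N(\cdot|f)\lesssim\sqrt{I(f)J(f)}$.

### B.1 Proof of Proposition 5.1

Construct the chain from Poisson clocks of rate $1/n$ on pairs of rows, with independent uniform marks deciding acceptance. The rings in $[0,\delta]$ form a multigraph on the rows. For $|B|\le4$, let $V$ be the union of the components that meet $B$, and let $\ell$ be the number of rings in $V$.

The variable $\ell$ is dominated by the number of descendants of four ancestors in a Poisson$(\delta)$ branching process. So for any fixed $C_1$, the moment $\mathbb EC_1^\ell$ is bounded once $\delta$ is small enough.

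Let $\varrho$ be a permutation of $B$. Run chains from $\sigma\sim\pi$ and from $\sigma'=\sigma\circ\varrho$ with the same clocks and marks. They agree outside $V$. Given the rings, $\sigma_\delta$ has law $\pi$. Also $\sigma'_\delta$ is obtained from $\sigma_\delta$ by one of at most $4^\ell$ products, each of at most $2\ell+3$ transpositions in $V$. Telescope along each product, losing a bounded ratio of $\pi$ at each step. By symmetry of the row labels,
$$\operatorname{avg}_B\sum_\varrho\mathbb E\Big[\big(\sqrt{f(\sigma'_\delta)}-\sqrt{f(\sigma_\delta)}\big)^2;\ \ell\ge\ell_0\Big]\le\mathbb E[C^{\ell+1};\ell\ge\ell_0]\,I(f)\lesssim2^{-\ell_0}I(f).\tag{10}$$
The same holds for shorter windows. Taking $|B|=2$ and $\ell_0=0$, Minkowski's inequality gives $I(P_sf)\lesssim I(f)$ for $s\le\delta$. Iteration proves the first claim.

Now take $|B|=4$. We show that for every $\sigma$ and $i$,
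$$\operatorname{avg}_{B\ni i}\sum_\varrho\mathbb E_\sigma[f(\sigma'_\delta);\ \ell<\ell_0]\le C\ell_0^3P_\delta f(\sigma).\tag{11}$$
Suppose $\varrho$ has $4-q$ cycles. Write it as a product of $q$ transpositions spanning these cycles. Choose a set $A\ni i$ containing one row from each cycle. Prepend the $q$ transpositions, with accepting marks, to the chronological list of rings in $V$. The chain from $\sigma$ driven by the new list ends at $\sigma'_\delta$, and $V$ is now the union of the components that meet $A$.

For given $V$, a specified list of $\ell$ rings has probability $(\delta/n)^\ell/\ell!$ times a factor depending only on $V$. The modification therefore loses a factor of at most $(Cn\ell_0)^q$ in probability. Moreover, $B$, $\varrho$ and the old list can be recovered from $A$ and the new list. There are $O(n^{3-q})$ choices of $A$ and $\asymp n^3$ choices of $B$, which proves (11).

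Use $s\le2t+2(\sqrt s-\sqrt t)^2$ on $\{\ell\ge\ell_0\}$. Then (10) and (11) give $X_ig\le C\ell_0^3g+Y_i$, where $Y_i\ge0$ and $\operatorname{avg}_i\mathbb E_\pi Y_i\lesssim2^{-\ell_0}I(f)$. On $\{X_ig>2C\ell_0^3g\}$ we have $X_ig\le2Y_i$, which proves the second claim. ∎

### B.2 Proof of Proposition 5.2

**Reduction to second differences.** A function on $S_7$ annihilated by $\nabla_e\nabla_{e'}$ for all disjoint $e,e'$ is linear. Indeed, such functions form a sum of isotypic components. By Young's rule, the irreducible representation of shape $\varpi$ contains a nonzero vector antisymmetric under two disjoint transpositions exactly when $\varpi\trianglelefteq(5,2)$. Only the shapes $(7)$ and $(6,1)$ remain, and their matrix coefficients are the linear functions.

Equivalence of norms in finite dimension now gives
$$J(f)\lesssim\operatorname{avg}_{e,e'}\mathbb E_\pi\,\psi(\nabla_{e'}\nabla_ef\,|\,f+f^{e'}).\tag{12}$$

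**Short intervals.** Let $f_s=P_sf$ and $I_*=\sup_{s\le T}I(f_s)\le C_TI(f)$. Divide $[0,T]$ into intervals of length $\tau\le1$. Consider one of them, and shift time so that it starts at $0$. Put
$$G_s=P_s\nabla_ef_0,\qquad F_s=P_s(f_0+|\nabla_ef_0|).$$
Only pairs that meet $e$ contribute to $\nabla_e\mathcal L-\mathcal L\nabla_e$. So Duhamel's formula, convexity and (R) give $\operatorname{avg}_eN(\nabla_ef_s-G_s|f_s)\lesssim\tau I_*$. Also $\operatorname{avg}_eN(F_s-f_s|f_s)\lesssim I_*$. By (8) and (12),
$$J(f_s)\lesssim\tau I_*+\frac1\tau\operatorname{avg}_{e,e'}\mathbb E_\pi\frac{(\nabla_{e'}G_s)^2}{F_s+F_s^{e'}}.\tag{13}$$

**Dissipation.** By treating the positive and negative parts of $\nabla_ef_0$ separately, we may assume $0\le G\le F$. Put $\xi=G/F$ and $W=G^2/F$. Direct calculation gives
$$(\partial_s-\mathcal L)W=-\frac1n\sum_{e'}\omega_{e'}F^{e'}(\nabla_{e'}\xi)^2,$$
$$\nabla_{e'}G=\big(\sqrt F+\sqrt{F^{e'}}\big)\nabla_{e'}\sqrt W-\sqrt{FF^{e'}}\,\nabla_{e'}\xi.$$
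Let $\epsilon=n^{-3}$ and $\Lambda(x)=(x+\epsilon)\log(1+x/\epsilon)$, so that $\Lambda\ge0$ and $\Lambda'\ge1$. Differentiating $\mathbb E_\pi\Lambda(W_s)$ and using the first identity yields
$$n\int_0^\tau\operatorname{avg}_{e'}\mathbb E_\pi\Big[(\nabla_{e'}\sqrt{W+\epsilon})^2+F^{e'}(\nabla_{e'}\xi)^2\Big]ds\lesssim\mathbb E_\pi\Lambda(W_0)\lesssim(b_n+\log n)\big(N(\nabla_ef_0|f_0)+\epsilon\big).$$
Note that $(\nabla\sqrt W)^2\le2(\nabla\sqrt{W+\epsilon})^2+2\epsilon$. By the second identity, the integral over $[0,\tau]$ of the average in (13) is at most $o(1)I_*+C\epsilon$.

Summing over the intervals gives
$$\int_0^TJ(f_s)\,ds\lesssim T\tau I_*+T\tau^{-2}\big(o(1)I_*+\epsilon\big).$$
Choose $\tau$ small and then $n$ large. ∎

### B.3 Proof of Proposition 5.3

We use one observation repeatedly. A bounded linear combination of values of $f$ on a $B$-coset that vanishes for linear $f$ is $O(d_Bf)$.

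The rows involved below are uniformly random, since the holder of a uniform column is a uniform row. If there are fewer than seven, we complete them at random to a uniform 7-set $B$. This also covers the entries $(i,\sigma_i)$.

(a) The first inequality follows from $|D_{ij}^{i'j'}f|\le O_Bf$ and (R).

For the second, note that the law of $(\tau,\{i,i'\})$ is comparable to the product of $\pi$ and the uniform law. Therefore $I(f)\lesssim\operatorname{avg}\mathbb E_\pi\psi(D_{ij}^{i'j'}f|f(\tau))$. Apply (8) with a small constant $\eta$ to replace $f(\tau)$ by $f(\sigma)$, and absorb the resulting term $C\eta I(f)$. Next, the quantity
$$D_{ij}^{i'j'}f+\Delta(D^{i''j''}f)\big((i,j),(i',j')\big)$$
involves at most six rows and vanishes for linear $f$. Average it over $i'',j''$, and use $\Delta=\Delta\Pi$ and (R). We obtain $I\lesssim\mathcal N(\Pi\mathcal Df|f)+\sqrt{IJ}$, which implies the claim.

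(b) Fix $D=D_{ij}^{i'j'}$ and $A=\{i,i',\sigma^{-1}j,\sigma^{-1}j'\}$. If $e$ is disjoint from $A$, then $D(\omega_e\nabla_ef)=\omega_e\nabla_eDf$ at $\sigma$.

For $m\notin A$, write $z_m=(m,\sigma_m)$ and $\square\varphi=\varphi(i,j)+\varphi(i',j')-\varphi(i,j')-\varphi(i',j)$. Consider
$$\sum_{a\in A}\big[D(\omega_{\{a,m\}}\nabla_{\{a,m\}}f)-\omega_{\{a,m\}}\nabla_{\{a,m\}}Df\big]-\square\big[\omega(\cdot,z_m)\,\Delta(D^{i''j''}f)(\cdot,z_m)\big].\tag{14}$$
It involves only the rows $A\cup\{m,i'',\sigma^{-1}j''\}$.

Suppose that $f$ is linear on this coset, with coefficients $H$. Then $Df$ is constant there, and the terms with $a\notin\{i,i'\}$ vanish. The sum over $a$ equals $\square[\omega(\cdot,z_m)\Delta H(\cdot,z_m)]$, and so does the subtracted term. Hence (14) is $O(d_Bf)$ for general $f$.

Averaging (14) over $m,i',j',i'',j''$ gives $E(i,j)$, apart from the terms with $e\subset A$ or $m\in A$. Those are $1/n$ times averages of terms bounded by $CO_Bf$. Now apply (R). ∎

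### B.4 Proof of Proposition 5.4

Put $\nu_s(z)=\int\omega(z,z')\rho_s(dz')$ and $Y_t=e^{-\int_0^t\nu_sds}Z$. Substitution shows that
$$Z_t(i,j)=Y_t(i,j)+R^i_t(y_j)+Q^j_t(x_i)+S_t(x_i,y_j),$$
where $R^i,Q^j,S$ are continuous functions that start from zero and evolve as follows. With $z'=(k,l)$,
$$\partial_sR^i=A^{\rho_s}_{x_i}R^i+a^i_s,\qquad a^i_s(y)=\int\omega((x_i,y),z')\,Y_s(i,l)\,\rho_s(dz').$$
The equation for $Q^j$ is symmetric. Finally $\partial_sS=\mathcal B_{\rho_s}S+g_s$, where
$$g_s(x,y)=\int\omega((x,y),z')\big[R^k_s(y)-R^k_s(y_l)+Q^l_s(x)-Q^l_s(x_k)-Y_s(z')\big]\rho_s(dz').$$
The marginals of $\rho_s$ are uniform, so $\|a_s^i\|_\infty\le|Z|_{i\bullet}$. As $A_x^\rho$ is a Markov generator, $\|R_s^i\|_\infty\le T|Z|_{i\bullet}$. Together with $\|\mathcal B_\rho\|_{\infty\to\infty}\le4$, this proves the first bound.

For (4), put $\Omega_s=|Z|_{\bullet\bullet}+\langle\rho_s,|Z|\rangle$. Because $\omega$ is uniformly continuous, the functions $a^i_s/|Z|_{i\bullet}$ lie in a fixed compact subset of $C(\mathcal Y)$. Variation of constants in the loss term $-\nu_sR^i$ shows the same for $R^i_s/|Z|_{i\bullet}$. Consequently $g_s/\Omega_s$ lies in a compact subset of $C(\mathcal X\times\mathcal Y)$. These sets depend on $T$, but not on $n$, $Z$ or the path.

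As $\rho\to\gamma$ weakly, $A_x^\rho\to A_x$ and $\mathcal B_\rho\to\mathcal B_\gamma$ uniformly on compact sets of functions, and uniformly in $x$. The limiting semigroups map compact sets to compact sets over bounded times. By Duhamel's formula, we can therefore choose $\mathcal G_T$ so that, on the sets above, the time-dependent evolutions are within $e^{-2T}$ of the limiting semigroups. We can also ensure that $|Y_t|\le2e^{-\nu_*t}|Z|$.

Lemma A.1(iv) and $\lambda\le\nu_*\le1$ now give, in turn,
$$\operatorname{osc}R^i_t\lesssim T^2e^{-\lambda t}|Z|_{i\bullet},\qquad\|g_s\|_\infty\lesssim T^2e^{-\lambda s}\Omega_s,\qquad\|S_t\|_*\lesssim T^4e^{-\lambda t}\int_0^T\Omega_s\,ds.$$
The constant parts of $R^i$ and $Q^j$ form an additive matrix. This proves (4). ∎

### B.5 Proof of Proposition 4.2

Fix $T\ge2$. Put $I_0=I(f)$, $f_s=P_{\delta+s}f$ and $h_s=\mathcal Df_s$. Let $(\sigma_s)$ be the stationary chain, and let $U_{s,t}$ be the evolution operator of $\mathcal B_{\rho(\sigma_s)}$.

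Since $\mathcal B_\rho\Pi=\mathcal B_\rho$, Proposition 5.3(b), reversibility and the Feynman–Kac formula give
$$\Pi h_t(\sigma_t)=\mathbb E\Big[\Pi U_{0,t}h_0(\sigma_0)+\int_0^t\Pi U_{s,t}E_s(\sigma_s)\,ds\ \Big|\ \sigma_t\Big].$$
Also $f_t(\sigma_t)=\mathbb E[f_s(\sigma_s)|\sigma_t]$. By joint convexity, we can bound $\mathcal N(\Pi h_t|f_t)$ by estimating each term before conditioning, with the weight $f_s(\sigma_s)$ at its own starting time. Applying $\Pi$ costs only a constant factor.

**The error term.** Any given edge is created at rate at most $1/n$. Hence
$$\mathbb P(z\in\sigma_u|\sigma_s)\le\mathbf 1\{z\in\sigma_s\}+T/n\qquad(s\le u\le T).$$
By the first bound of Proposition 5.4 and convexity, the error term contributes at most $C_T\int_0^T\mathcal N^+(E_s|f_s)\,ds$.

**Atypical paths.** By (3) and $\psi(x|u)\le|x|$, paths that leave $\mathcal G_T$ contribute at most $C_Tne^{b_n-c_Tn}$ to the main term. On the other paths we use (4).

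**Exceptional rows and columns.** Apply Proposition 5.1 with $\ell_0=\lceil2T\rceil$, and put $K=C\ell_0^3\ge1$. Call row $i$ and column $\sigma_0(i)$ exceptional if $X_if_0>Kf_0$ at $\sigma_0$. The averages of $|h_0|$ over this row and this column are at most $X_if_0$, and so is $|h_0(i,\sigma_0(i))|$.

Split off the entries of $h_0$ that lie in exceptional rows or columns. By (4), the bound on edge creation and $\psi(x|u)\le|x|$, they contribute at most $CT^C2^{-\ell_0}I_0\le CT^Ce^{-T}I_0$.

**The remaining entries.** Write what is left of $h_0(\sigma_0)$ as $f_0(\sigma_0)Z$. All row and column averages of $|Z|$ are at most $K$, and so are its entries on $\sigma_0$. Put
$$\Psi=\operatorname{avg}_z\psi(Z(z)|1)+\langle\rho(\sigma_0),\psi(Z|1)\rangle.$$
Propositions 5.1 and 5.3(a) give $\mathbb E[f_0\Psi]\le CI_0$. The first term of (4) therefore contributes at most $Ce^{-\nu_*t}I_0$.

For the second term, Cauchy–Schwarz gives $(\operatorname{avg}|Z|)^2\le(1+K)\operatorname{avg}\psi(Z|1)$ for an average over a row, a column, all entries, or $\sigma_0$. It remains to handle the edges created later. We have
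$$\langle\rho(\sigma_s),|Z|\rangle\le\langle\rho(\sigma_0),|Z|\rangle+V,$$
where $nV$ is the sum of $|Z|$ over the edges created up to time $T$. The compensator of $V$ is at most $T|Z|_{\bullet\bullet}$. Its predictable quadratic variation is at most $(2T/n)\operatorname{avg}Z^2\le4TK\Psi$, because $|Z|\le nK$. Hence
$$\mathbb E[\operatorname{avg}\Omega^2\,|\,\sigma_0]\le CT^C\Psi.$$
Using $\psi(x|u)\le x^2/u$, the second term of (4) contributes at most $CT^Ce^{-2\lambda t}I_0$.

**Conclusion.** Proposition 5.1 gives $I(f_T)\le C\int_{T-1}^TI(f_t)\,dt$. Combining this with Proposition 5.3 and the estimates above,
$$I(P_{T+\delta}f)\le CT^Ce^{-\kappa T}I_0+C_T\Big(\int_0^T\big(\sqrt{I_0J(f_s)}+J(f_s)\big)ds+\frac{I_0}n+ne^{b_n-c_Tn}\Big).$$
The constant $C$ does not depend on $T$. Choose $T$ so that $CT^Ce^{-\kappa T}\le\frac12e^{-(\kappa-\eta)(T+\delta)}$. By Proposition 5.2 and Young's inequality, for large $n$,
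$$I(P_{T+\delta}f)\le e^{-(\kappa-\eta)(T+\delta)}I(f)+n^{-2}.$$
The semigroup preserves $0\le f\le e^{b_n}$, so we can iterate this inequality. Proposition 5.1 covers the intermediate times. ∎

## C Appendix on the Lower Bounds

### C.1 Proof of Proposition 6.1

Fix a small $\eta>0$, and let $t=(1-\varepsilon)\nu_*^{-1}\log n$. By continuity and full support, some permutation $\sigma_0$ has at least $c_\eta n$ edges with $\nu\le\nu_*+\eta$. Let $L_s$ be the number of these edges that have never been broken by time $s$.

Each such edge breaks at rate at most $1$. The rate is at most $\nu_*+2\eta$ when $\rho(\sigma_s)$ lies in a suitable neighborhood of $\gamma$. By the truncation in Section 4 and (3), this holds throughout $[t_0,t]$ with probability $1-o(1)$, where $t_0=C\log\log n$.

Stop the process when $L_s<n^{\varepsilon/2}$. Its jumps have size at most two. So the drift of $\log L_s$ is at least $-(1+o(1))$ times the bound on the breaking rate, and its martingale part has variance $O(tn^{-\varepsilon/2})$. With probability $1-o(1)$, the stopped process therefore satisfies
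$$\log L_s\ge\log(c_\eta n)-2t_0-(\nu_*+3\eta)t-1\qquad(s\le t).$$
For small $\eta$ the right side exceeds $\frac\varepsilon2\log n$, so $L_t\ge n^{\varepsilon/2}$. Under $\pi$, the expected number of edges shared with $\sigma_0$ is $O(1)$ by Lemma A.2. ∎

### C.2 Proof of Proposition 6.2

Let $t=(1-\varepsilon)(2\lambda)^{-1}\log n$ and $\theta=n^{-\varepsilon/4}$, and fix a small $\eta>0$. Write $\zeta=\rho(\sigma)-p$. This signed measure annihilates additive functions.

**The initial law.** By Lemma A.1(ii), there is a continuous unit vector orthogonal to the additive functions with Rayleigh quotient at most $\lambda+\eta/2$. Evaluate it at the features and subtract its additive projection in $L^2(p)$. For large $n$, the resulting matrix $\varphi$ is uniformly bounded, has $\|\varphi\|_p\asymp1$, and has Rayleigh quotient at most $\lambda+\eta$ for $-\mathcal B_p$.

Put $H_u=e^{u\mathcal B_p}\varphi$. Then
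$$\langle\varphi,H_t\rangle_p\ge ce^{-(\lambda+\eta)t},\qquad\|H_u\|_*\le C_\eta e^{-(\lambda-\eta)u}.\tag{15}$$
The first bound is Jensen's inequality for the spectral measure. The second follows by iterating (4) with $\rho_s\equiv p$.

Start the sampler from the matching model $f\pi$ with score $w+\log(1+\theta\varphi)$. Its discrete Sinkhorn plan is $p(1+\theta\varphi)$. We have $I(f)\lesssim\theta^2$ and $f\le e^{C\theta n}$, so Proposition 4.2 gives
$$I(P_sf)\le C_\eta\big(\theta^2e^{-(2\lambda-\eta)s}+n^{-2}\big).\tag{16}$$

**Quadratic statistics.** For any probability measure $\mu=g\pi$ and any symmetric kernel $k$, we claim that
$$\mathbb E_\mu|\langle\zeta\otimes\zeta,k\rangle|\lesssim\|k\|_\infty\big(I(g)\log n+n^{-1/2}\big).\tag{17}$$
Assume $\|k\|_\infty=1$, and center $k$ in both arguments under $p$. Let $U_r$ be the U-statistic of the centered kernel on $r=\lfloor\sqrt n\rfloor$ edges drawn without replacement from $\sigma$. Then $\langle\zeta\otimes\zeta,k\rangle=\mathbb E[U_r|\sigma]+O(1/n)$.

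Applying Lemma A.2 to successively conditioned models gives $\pi_r\le(1+C/n)^{r^2}p^{\otimes r}\le Cp^{\otimes r}$. For independent samples and a bounded degenerate kernel of order two, $\mathbb P(r|U_r|>s)\le Ce^{-cs}$ (Arcones and Giné, 1993, Proposition 2.3). The entropy inequality thus gives
$$\mathbb E_\mu|U_r|\lesssim(\mathrm{KL}(\mu_r|\pi_r)+1)/r.$$
Proposition 4.1(b) now proves (17).

**The test statistic.** Detailed balance gives $\langle p\otimes p,\omega\Delta H\rangle=0$, so
$$\mathcal L\langle\zeta,H\rangle=\langle\zeta,\mathcal B_pH\rangle+\tfrac12\langle\zeta\otimes\zeta,\omega\Delta H\rangle.$$
By Dynkin's formula,
$$\langle\zeta_t,\varphi\rangle=\langle\zeta_0,H_t\rangle+\mathsf M_t+\frac12\int_0^t\langle\zeta_s\otimes\zeta_s,\omega\Delta H_{t-s}\rangle\,ds,$$
where the martingale satisfies $\mathbb E\mathsf M_t^2\le C_\eta/n$ by (15).

Lemma A.2 and (2), applied to the initial model, give $\langle\zeta_0,H_t\rangle=\theta\langle\varphi,H_t\rangle_p+O_{\mathbb P}(n^{-1/2})$. By (15)–(17), the integral has expected absolute value at most
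$$C_\eta\big(\theta^2e^{-(\lambda-\eta)t}\log n+n^{-1/2}\big).$$
For small $\eta$, all these errors are negligible compared with
$$\theta e^{-(\lambda+\eta)t}=n^{-1/2+\varepsilon/4-O(\eta)}.$$
Hence $\langle\zeta_t,\varphi\rangle\ge n^{-1/2+\varepsilon/8}$ with probability tending to one. Under $\pi$, this event has probability tending to zero by (2) and Lemma A.2. Since $d_n(t)$ bounds the distance to $\pi$ from every initial law, $d_n(t)\to1$. ∎
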